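\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,enumitem}
\floatstyle{ruled}
\newfloat{model}{htbp}{lom}
\floatname{model}{Model}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Exp}{\mathbb E}

\title{Edge formulations of the min $k$-partition problem:\\ the optimal exponent is $k/3+O(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Hijazi showed that the minimum $k$-partition problem can be formulated with one binary variable per edge of a chordal extension of the input graph. Their formulation spends $\Theta(c^{k+1})$ inequalities on a maximal clique with $c$ vertices. We describe the same feasible set, in the same variables, with two inequalities per edge and $O(c^{(k+2)/3})$ inequalities per maximal clique, for every fixed $k$. We also prove that every linear formulation in these variables needs $\Omega(c^{(k-2)/3})$ inequalities, whatever its coefficients. Both bounds are new already for complete graphs.
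\end{abstract}

\section{Introduction}

The input of the minimum $k$-partition (M$k$P) problem is a graph $G=(V,E)$ with real edge weights. One has to split $V$ into at most $k$ classes so that the edges lying inside classes have the least possible total weight. The problem goes back to work of Carlson and Nemhauser on scheduling~\cite{CN}. It is equivalent to max-$k$-cut, and hence $\mathcal{NP}$-hard for each $k\ge2$.

The edge formulation of Chopra and Rao~\cite{CR93} is an integer linear program (ILP) with a variable for each pair of vertices and a \emph{clique inequality} for each set of $k+1$ vertices. The main theorem of Wang and Hijazi~\cite[Theorem~1]{WH} states that it is enough to keep the variables and inequalities that lie within the maximal cliques of a chordal extension of $G$. This removes many variables, but a maximal clique with $c$ vertices still contributes $\binom{c}{k+1}$ clique inequalities. Their number is the bottleneck reported in the experiments of~\cite{WH} and of Fakhimi et al.~\cite{FVHTZ}. It is therefore natural to ask how many inequalities these variables really require.

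\medskip\noindent{\bf Contributions:}
Fix $k\ge 2$. Let $G_F=(V,F)$ be a chordal extension of $G$ with maximal cliques $C_1,\dots,C_l$, let $\omega=\max_r|C_r|$, and put
\[
\gamma=\frac12\Big\lfloor\frac{2(k-1)}3\Big\rfloor,\qquad\text{so that}\qquad \frac{k-2}3\le\gamma\le\frac{k-1}3 .
\]
\begin{enumerate}
\item The feasible set of the Wang--Hijazi model is described, in the same variables, by
\[
2|F|+O\Big(\sum_{r}|C_r|^{\gamma+1}\Big)
\]
inequalities, with an extra factor $\log\omega$ on the sum when $k\equiv2\pmod3$ (Theorem~\ref{thm:upper}). The exponent $k+1$ of~\cite{WH} thus drops to at most $(k+2)/3$. The construction is randomized. A deterministic one attains the exponent $(k+8)/3+o(1)$ (Theorem~\ref{thm:explicit}).
\item Every linear formulation in these variables has $\Omega(\omega^{\gamma})$ inequalities, with a loss of a factor $\log\omega$ when $k\equiv1\pmod3$. If the maximal cliques are edge-disjoint, the lower bounds of the individual cliques add up (Theorem~\ref{thm:lower}).
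\end{enumerate}
So the optimal exponent is $k/3+O(1)$. To our knowledge, even for complete graphs, no formulation in the edge variables with $n^{(1-\varepsilon)k}$ inequalities was known, and neither was a lower bound whose exponent grows with $k$.

\medskip\noindent{\bf Outline:}
Section~\ref{sec:review} recalls earlier formulations and related work. Section~\ref{sec:main} contains the new formulation, the lower bound and the deterministic construction. Sizes are compared in Section~\ref{sec:compare}, and Section~\ref{sec:conclusion} lists what remains open.

\medskip\noindent{\bf Notation:}
We write $n=|V|$, $[j]=\{1,\dots,j\}$ and $b(S)=\sum_{v\in S}b_v$. The $v$-th unit vector is $e_v$, and $\binom z2=z(z-1)/2$ for every integer $z$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $k$ only. A partition $\pi$ of a set $C$ is encoded by the vector $x^\pi$, indexed by the pairs in $C$, with $x^\pi_{ij}=1$ if $i$ and $j$ lie in the same class and $x^\pi_{ij}=0$ otherwise. We denote by $P^k(C)$ the set of vectors of partitions of $C$ with at most $k$ classes, and put $P^k=P^k(V)$. Its projection onto the coordinates in $F$ is $\proj_FP^k$.

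\section{Literature Review}\label{sec:review}

\subsection{Formulations of M$k$P}

Model~\ref{model:WH} is the formulation of~\cite{WH}. When $G_F$ is complete, it is the edge formulation of~\cite{CR93}.

\begin{model}[H]
\caption{The formulation of Wang and Hijazi}\label{model:WH}
\begin{align}
\mbox{\bf variables:}\quad&x\in\{0,1\}^F\notag\\
\mbox{\bf minimize:}\quad&\textstyle\sum_{\{i,j\}\in E}w_{ij}x_{ij}\notag\\
\mbox{\bf s.t.:}\quad&x_{ih}+x_{hj}-x_{ij}\le1&&\text{distinct }i,j,h\in C_r,\ r\in[l],\label{eq:tri}\\
&\textstyle\sum_{\{i,j\}\subseteq Q}x_{ij}\ge1&&Q\subseteq C_r,\ |Q|=k+1,\ r\in[l].\label{eq:cli}
\end{align}
\end{model}

Polyhedral work has supplied many further valid inequalities~\cite{CR93,CR95,FL}. We will use some of the \emph{hypermetric} inequalities, for which we refer to Chopra and Rao~\cite{CR95} and Eisenbl\"atter~\cite{Eis}. De Sousa, Anjos and Le Digabel~\cite{SAL} derive cutting planes from the semidefinite relaxation. In these works the additional inequalities serve to strengthen the continuous relaxation. Another line of research reduces the number of triangle inequalities in partitioning models, using either sparsity~\cite{NMNNS} or the values of the weights~\cite{Suk}. It does not address the inequalities~\eqref{eq:cli}.

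Those inequalities can be avoided altogether by adding variables, such as the assignment variables of~\cite{CR93} or the representative variables of~\cite{AKP}. Our subject is the space of edge variables itself.

\subsection{Graph terminology}

A graph is \emph{chordal} if it has no induced cycle of length at least four. Equivalently, its vertices can be ordered so that the earlier neighbours of each vertex form a clique~\cite{FG}. In such an order, a maximal clique consists of its last vertex and the earlier neighbours of that vertex. In particular $l\le n$. We write $\K=\{C_1,\dots,C_l\}$.

The \emph{degeneracy} of a graph is the largest minimum degree of a subgraph. A graph with $c$ vertices and degeneracy at most $m$ has at most $c\binom m{s-1}$ cliques of size $s$, as one sees by repeatedly deleting a vertex of minimum degree.

\subsection{Formulations with few inequalities}

By an \emph{edge formulation on $F$} we mean a finite system of linear inequalities, with real coefficients, whose set of solutions in $\{0,1\}^F$ is $\proj_FP^k$. The least size of such a system is the \emph{index} of this set in the sense of Jeroslow~\cite{Jer}. It is a lower bound on the \emph{relaxation complexity} of Kaibel and Weltge~\cite{KW}, where $\{0,1\}^F$ is replaced by $\Z^F$.

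Kaibel and Weltge obtain lower bounds from families of infeasible points, no two of which violate the same valid inequality. We use instead a random infeasible point that violates each valid inequality with small probability. This is the fractional covering bound, whose computational use is studied in~\cite{AHS}. The probability is estimated with the help of Erd\H os's Littlewood--Offord inequality~\cite{Erd}. Our upper bound uses families of vectors that are related to perfect hash families~\cite{FK} and to balancing sets of vectors~\cite{ABCO}. As with perfect hash families, their existence follows from sampling and a union bound.

\section{Main results}\label{sec:main}

Throughout this section we put
\[
d=2\gamma=\lfloor2(k-1)/3\rfloor,\qquad a=k-1-d\ge 1 .
\]
Checking the three residues of $k$ modulo $3$ gives
\begin{equation}\label{eq:residues}
a-1\le\gamma\le a,\qquad \gamma=a-1\iff k\equiv2,\qquad\gamma=a\iff k\equiv1\pmod 3 .
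\end{equation}

Let $\pi$ be a partition of a set $C$. We call $b\in\Z^C$ a \emph{signed transversal} of $\pi$ if $b(S)=1$ for exactly $k$ classes $S$ of $\pi$ and $b(S)=0$ for all other classes. The new formulation has one inequality for each member of a family $\B$ with the following property.

\begin{property}[Transversal Property]\label{prop:T}
Every $b\in\B\subseteq\Z^C$ satisfies $b(C)=k$, and every partition of $C$ with at least $k$ classes has a signed transversal in $\B$.
\end{property}

The indicator vectors of all $k$-subsets of $C$ form such a family. To see why a much smaller one can exist, let $c=|C|$ and consider a partition into $\alpha$ singletons and $k-\alpha$ classes of linear size. A random $k$-subset is a transversal with probability about $c^{-\alpha}$. A random sign vector with total $k$ is a signed transversal with probability about $c^{-(k-1-\alpha)/2}$, parity permitting. The larger of these two numbers is at least $c^{-(k-1)/3}$.

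\subsection{A smaller ILP reformulation}

The starting point is the theorem of Wang and Hijazi. We include a short proof.

\begin{lemma}[Theorem 1 of~\cite{WH}]\label{lem:WH}
Let $G_F$ be chordal. A vector $x\in\{0,1\}^F$ lies in $\proj_FP^k$ if and only if its restriction to each $C\in\K$ lies in $P^k(C)$.
\end{lemma}
\begin{proof}
Necessity is clear. For sufficiency, order the vertices so that the earlier neighbours of each vertex form a clique. We colour them in this order with $k$ colours, so that two adjacent coloured vertices $u,v$ have the same colour exactly when $x_{uv}=1$. Let $N$ be the set of earlier neighbours of the next vertex $v$. On the clique $N\cup\{v\}$, the vector $x$ describes a partition with at most $k$ classes, and on $N$ this partition agrees with the colouring. If $v$ is in the class of some $u\in N$, give it the colour of $u$. Otherwise at most $k-1$ colours appear on $N$, and we give $v$ a colour that does not.
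\end{proof}

For a set $C$ with $c$ elements and $b\in\Z^C$ with $b(C)=k$, consider the inequality
\begin{equation}\label{eq:new}
\sum_{\{i,j\}\subseteq C}(c\,b_ib_j+b_i+b_j)\,x_{ij}\ \ge\ c-k-c\sum_{i\in C}\binom{b_i}2 .
\end{equation}

\begin{lemma}\label{lem:ineq}
Inequality~\eqref{eq:new} is valid for $P^k(C)$. If $\pi$ has more than $k$ classes and $b$ is a signed transversal of $\pi$, then $x^\pi$ violates~\eqref{eq:new}.
\end{lemma}
\begin{proof}
For $z\in\Z^C$ let $\Phi_z(x)=\sum_{\{i,j\}\subseteq C}z_iz_jx_{ij}+\sum_i\binom{z_i}2$. For every partition $\pi$,
\[
\Phi_z(x^\pi)=\sum_{S\in\pi}\binom{z(S)}2 ,
\]
and all terms of this sum are nonnegative. If $z(C)=k+1$ and $\pi$ has at most $k$ classes, then $z(S)\ge2$ for some class $S$. Hence the hypermetric inequality $\Phi_z(x)\ge1$ is valid for $P^k(C)$. Expanding shows that~\eqref{eq:new} is the inequality $\sum_{v\in C}\Phi_{b+e_v}(x)\ge c$, so it is valid too.

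Since $\binom{y+1}2=\binom y2+y$, we have
\[
\sum_{v\in C}\Phi_{b+e_v}(x^\pi)=c\sum_{S\in\pi}\binom{b(S)}2+\sum_{S\in\pi}|S|\,b(S).
\]
If $b$ is a signed transversal of $\pi$, the first sum is zero and the second is the total size of $k$ classes. This is less than $c$ when $\pi$ has a further class.
\end{proof}

To construct small families with Property~\ref{prop:T}, we need two standard estimates for a lazy random walk. Call a random variable \emph{$p$-sparse} if it takes each of the values $1$ and $-1$ with probability $p/2$ and is $0$ otherwise.

\begin{lemma}\label{lem:walk}
Let $Z$ be a sum of $N$ independent $p$-sparse variables, where $p\le1/2$ and $pN\ge1/4$. Then $\Pr[Z=z]\le(pN)^{-1/2}$ for every $z$, and $\Pr[Z=1]\ge\frac1{30}(pN)^{-1/2}$.
\end{lemma}
\begin{proof}
The number $M$ of nonzero summands is binomial with mean $pN$. We have $\Pr[Z=z\mid M]\le(M+1)^{-1/2}$ and $\Exp[1/(M+1)]\le1/(pN)$. Jensen's inequality gives the first bound.

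For odd $M$ we have $\Pr[Z=1\mid M]=2^{-M}\binom M{(M+1)/2}\ge1/(2\sqrt M)$. The probability that $M$ is odd is $\rho=(1-(1-2p)^N)/2\ge(1-e^{-1/2})/2>1/6$, and $\Exp[M\mid M\text{ odd}]\le pN/\rho$. By Jensen's inequality again, $\Pr[Z=1]\ge\frac12\rho^{3/2}(pN)^{-1/2}$.
\end{proof}

Define $f(c)=c^{\gamma+1}\log c$ if $k\equiv2\pmod3$, and $f(c)=c^{\gamma+1}$ otherwise. In both cases $f(c)=O(c^{(k+2)/3})$.

\begin{proposition}\label{prop:random}
Let $|C|=c>k$. There is a family $\B\subseteq\{0,\pm1\}^C$ of size $O(f(c))$ with Property~\ref{prop:T}. A polynomial-time randomized algorithm finds one with probability at least $1-2^{-c}$.
\end{proposition}
\begin{proof}
For each power of two $p$ with $1/(4c)<p\le1/2$, let $\mu_p$ be the law of a vector $b$ with independent $p$-sparse entries, conditioned on $b(C)=k$. It can be sampled by drawing first the numbers of entries $1$ and $-1$, and then their positions. Let $\B$ consist of
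\[
N_p=\big\lceil 64^k\ln(2k)\,c^{\gamma+1}p^{\gamma-a+1}\big\rceil
\]
independent samples from each $\mu_p$. By~\eqref{eq:residues}, the exponent of $p$ is positive unless $k\equiv2\pmod3$, when it is zero. Hence $\sum_pN_p=O(f(c))$.

\emph{Step 1: an event for each grouping.}
By a \emph{grouping} we mean an ordered partition $(A_1,\dots,A_k)$ of $C$ into nonempty sets whose sizes satisfy $n_1\ge\dots\ge n_k$. Fix one. Put $\nu=n_{d+2}$, which is defined because $d+2\le k$. Let $p$ be the power of two with $1/(4\nu)<p\le1/(2\nu)$. Call $A_i$ \emph{large} if $n_i>2\nu$, and \emph{small} otherwise. Define events $\mathcal E_i$ as follows.
\begin{itemize}
\item If $A_i$ is large, $\mathcal E_i$ is the event $b(A_i)=1$.
\item If $A_i$ is small, $\mathcal E_i$ is the event that $b$ has exactly one nonzero entry in $A_i$, and that this entry is $1$.
\end{itemize}
Let $\mathcal E=\bigcap_i\mathcal E_i$. Before conditioning on $b(C)=k$, the events $\mathcal E_i$ are independent. For large $A_i$, Lemma~\ref{lem:walk} gives $\Pr[\mathcal E_i]\ge\frac1{30}(pc)^{-1/2}$. For small $A_i$ we have $n_i\le1/p$, so
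\[
\Pr[\mathcal E_i]=\tfrac12n_ip(1-p)^{n_i-1}\ge n_ip/8 ,
\]
which is at least $1/32$ if $i\le d+2$. As $pc\ge1/4$, we conclude that
\[
\Pr[\mathcal E_i]\ge\tfrac1{64}(pc)^{-1/2}\quad(i\le d+1),\qquad
\Pr[\mathcal E_{d+2}]\ge\tfrac1{32},\qquad
\Pr[\mathcal E_i]\ge\tfrac p8\quad(i>d+2).
\]
There are $a-1$ indices of the last kind. The event $\mathcal E$ implies $b(C)=k$, which has probability at most $(pc)^{-1/2}$ by Lemma~\ref{lem:walk}. Therefore
\[
\mu_p(\mathcal E)\ge64^{-k}(pc)^{-d/2}p^{a-1}=64^{-k}c^{-\gamma}p^{-(\gamma-a+1)} .
\]
The probability that none of the $N_p$ samples lies in $\mathcal E$ is thus at most $(2k)^{-c}$. There are at most $k^c$ groupings. So, with probability at least $1-2^{-c}$, the event $\mathcal E$ of every grouping contains a member of $\B$. Assume that this is the case.

\emph{Step 2: from partitions to groupings.}
Let $\pi$ have at least $k$ classes. Among the groupings whose sets are unions of classes of $\pi$, choose one that minimizes $\sum_in_i^2$. We claim that each large $A_i$ is a single class. Otherwise it contains a class $S$ with $|S|\le n_i/2$. Moving $S$ to $A_k$ changes the sum of squares by $2|S|(n_k+|S|-n_i)$. This is negative because $n_i>2\nu\ge2n_k$, contradicting the choice of the grouping.

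Now take $b\in\B\cap\mathcal E$. In each $A_i$, large or small, exactly one class $S$ has $b(S)=1$, and the other classes have $b(S)=0$. Hence $b$ is a signed transversal of $\pi$.
\end{proof}

It remains to deal with transitivity, for which we use the familiar device of aggregating binary equations with powers of two. For $\{i,j\}\in F$, let $h_1,\dots,h_q$ be the common neighbours of $i$ and $j$ in $G_F$, and impose
\begin{equation}\label{eq:trans}
-2^q(1-x_{ij})\ \le\ \sum_{s=1}^q2^{s-1}(x_{ih_s}-x_{jh_s})\ \le\ 2^q(1-x_{ij}).
\end{equation}
The result is Model~\ref{model:new}.

\begin{model}[H]
\caption{The signed transversal formulation of the M$k$P problem}\label{model:new}
\begin{align*}
\mbox{\bf variables:}\quad&x\in\{0,1\}^F\\
\mbox{\bf minimize:}\quad&\textstyle\sum_{\{i,j\}\in E}w_{ij}x_{ij}\\
\mbox{\bf s.t.:}\quad&\eqref{eq:trans}\quad\text{for all }\{i,j\}\in F,\\
&\eqref{eq:new}\quad\text{for all }C\in\K\text{ with }|C|>k\text{ and all }b\in\B_C .
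\end{align*}
\end{model}

\begin{theorem}\label{thm:upper}
Let $k\ge2$ and let $G_F$ be chordal. If every family $\B_C$ has Property~\ref{prop:T}, then the feasible set of Model~\ref{model:new} is $\proj_FP^k$. The families can be chosen in $\{0,\pm1\}^C$ so that the number of inequalities is
\[
2|F|+O\Big(\sum_{C\in\K}f(|C|)\Big)\ \le\ 2|F|+O\Big(\sum_{C\in\K}|C|^{(k+2)/3}\Big)\ =\ O\big(n\,\omega^{(k+2)/3}\big).
\]
A polynomial-time randomized algorithm finds such families with probability at least $1-2^{-k}$.
\end{theorem}
\begin{proof}
Let $x$ be binary. If $x_{ij}=0$, then~\eqref{eq:trans} holds automatically. If $x_{ij}=1$, then by uniqueness of binary expansions it says that $x_{ih}=x_{jh}$ for every common neighbour $h$. So the inequalities~\eqref{eq:trans} hold if and only if the restriction of $x$ to each $C\in\K$ is the vector of a partition $\pi_C$. By Lemma~\ref{lem:ineq} and Property~\ref{prop:T}, the inequalities~\eqref{eq:new} for $C$ then hold if and only if $\pi_C$ has at most $k$ classes. Lemma~\ref{lem:WH} gives the first assertion.

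For the rest, apply Proposition~\ref{prop:random} once for each clique size $c>k$, and use copies of the resulting family on all maximal cliques of that size. The failure probability is at most $\sum_{c>k}2^{-c}=2^{-k}$. Finally, $l\le n$ and $|F|\le n\omega$.
\end{proof}

\begin{corollary}
With these families, Models~\ref{model:WH} and~\ref{model:new} have the same feasible solutions. If $G$ is chordal, then M$k$P has a formulation with $|E|$ binary variables and $O(n\,\omega^{(k+2)/3})$ inequalities.
\end{corollary}

For $b\in\{0,\pm1\}^C$, the coefficients on the left of~\eqref{eq:new} are integers of absolute value at most $\omega+2$. The large coefficients of~\eqref{eq:trans} can be avoided by keeping~\eqref{eq:tri} instead. For $k\ge7$ we have $\gamma+1\ge3$, so this does not change the bound $O(\sum_Cf(|C|))$.

\subsection{A lower bound for all edge formulations}

We now show that the factor $1/3$ in the exponent cannot be improved. Put
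\[
s=a+1,\qquad t=d+1,\qquad\text{so that}\qquad s\ge2,\quad s+t=k+1,\quad (t-1)/2=\gamma .
\]
The hard instances will be partitions with $s$ singletons and $t$ random classes. We use the following theorem of Erd\H os~\cite{Erd}. Suppose that at least $r$ of the real numbers $z_j$ satisfy $|z_j|\ge\theta>0$, and let the $\xi_j$ be independent and uniform in $\{0,1\}$. Then $\sum_j\xi_jz_j$ lies in any given half-open interval of length $\theta$ with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le(r+1)^{-1/2}$.

The next lemma is a version of this theorem for $t$ colours. Estimates of this type are classical~\cite{Mes,Hal}, and we prove the form that we need.

\begin{lemma}\label{lem:LO}
Suppose that at least $q\ge1$ of the real numbers $z_1,\dots,z_N$ satisfy $|z_j|\ge\theta>0$. Let $\sigma_1,\dots,\sigma_N$ be independent and uniform in $[t]$, and put $h(\alpha)=\sum_{j:\sigma_j=\alpha}z_j$. Then, for $L\ge1$,
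\[
\Pr\Big[\max_\alpha h(\alpha)-\min_\alpha h(\alpha)\le L\theta\Big]=O\big((L/\sqrt q)^{t-1}\big).
\]
\end{lemma}
\begin{proof}
We may assume $t\ge2$. Give each $j$ independently a type, which is $\alpha$ with probability $2/(t(t-1))$ for each $\alpha\in[t-1]$, and $0$ with probability $1-2/t$. If $j$ has type $0$, choose $\sigma_j$ uniformly in $[t-1]$. If $j$ has type $\alpha\ge1$, let a fair coin decide between $\sigma_j=\alpha$ and $\sigma_j=t$. This generates the uniform distribution.

By Chernoff's bound, except with probability $te^{-q/(4t^2)}$, each type $\alpha\ge1$ has at least $q/t^2$ indices with $|z_j|\ge\theta$. Fix such types, together with the colours of the indices of type $0$. Then $h(1),\dots,h(t-1)$ depend on disjoint sets of coins and are independent. The event in question forces each of them to lie within $L\theta$ of the constant $\frac1t\sum_jz_j$. This range is covered by at most $3L$ half-open intervals of length $\theta$. By Erd\H os's theorem, the conditional probability is at most $(3Lt/\sqrt q)^{t-1}$.
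\end{proof}

The main step is to show that few colourings are nearly optimal for a weighted graph with many heavy edges. Given real weights $w_{ij}$ on the pairs of a set $U$ and a colouring $\sigma:U\to[t]$, write
\[
\varphi(\sigma)=\sum_{\{i,j\}\subseteq U:\ \sigma_i=\sigma_j}w_{ij},\qquad\varphi^*=\min_\sigma\varphi(\sigma).
\]

\begin{lemma}\label{lem:near}
Let $\tau>0$ and $m\ge1$. Suppose that $W\subseteq U$ is nonempty and that for each $i\in W$ there are at least $m$ vertices $j\in W\setminus\{i\}$ with $|w_{ij}|\ge\tau$. Then a uniformly random colouring $\sigma:U\to[t]$ satisfies
\[
\Pr[\varphi(\sigma)\le\varphi^*+\tau]=O(m^{-\gamma}).
\]
\end{lemma}
\begin{proof}
We may assume $t\ge2$ and $m\ge4$. Let $M=\lfloor(m/4)^{1/3}\rfloor$. For $L\in[M]$ put $q_L=\lfloor m/(4L^3)\rfloor\ge m/(8L^3)$. For each $i\in W$, rank the vertices $j\in W\setminus\{i\}$ by nonincreasing $|w_{ij}|$, and let $R_L(i)$ consist of the first $q_L$ of them. These sets shrink as $L$ grows. Put $\theta_L(i)=\min_{j\in R_L(i)}|w_{ij}|$, and note that $\theta_L(i)\ge\tau$.

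\emph{Step 1: vertices that interact weakly.}
There are distinct $i_1,\dots,i_M\in W$ such that $i_L\notin R_L(i_{L'})$ and $i_{L'}\notin R_L(i_L)$ whenever $L'<L$. Indeed, a uniformly random sequence of distinct vertices fails this condition with probability at most
\[
\sum_{L}\frac{2(L-1)q_L}{|W|-1}\le\sum_{L\ge1}\frac1{2L^2}<1 .
\]
Fix such a sequence and let $I_L=\{i_1,\dots,i_L\}$. Because the sets $R_L(i)$ shrink, we have for every $i\in I_L$
\begin{equation}\label{eq:weak}
R_L(i)\cap I_L=\emptyset,\qquad\text{and hence}\qquad|w_{ij}|\le\theta_L(i)\quad\text{for all }j\in I_L\setminus\{i\}.
\end{equation}

\emph{Step 2: balanced vertices are rare.}
For $i\in I_L$ and $\alpha\in[t]$, let $h_{L,i}(\alpha)$ be the sum of $w_{ij}$ over the vertices $j\in U\setminus I_L$ of colour $\alpha$. Let $\mathcal A_L$ be the event that some $i\in I_L$ satisfies
\[
\max_\alpha h_{L,i}(\alpha)-\min_\alpha h_{L,i}(\alpha)\le L\,\theta_L(i).
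\]
This event depends only on the colours outside $I_L$. By~\eqref{eq:weak}, Lemma~\ref{lem:LO} applies with $q=q_L$ and $\theta=\theta_L(i)$. It gives
\begin{equation}\label{eq:AL}
\Pr[\mathcal A_L]=O\big(L\,(L/\sqrt{q_L})^{t-1}\big)=O(L^{3t}m^{-\gamma}).
\end{equation}

\emph{Step 3: an unbalanced vertex has a forbidden colour.}
Let $\mathcal N$ be the event $\varphi(\sigma)\le\varphi^*+\tau$. Fix the colours outside $I_L$ so that $\mathcal A_L$ fails. Suppose that some $i\in I_L$ receives a colour maximizing $h_{L,i}$. Recolour $i$ with a colour minimizing $h_{L,i}$. The pairs joining $i$ to $U\setminus I_L$ lower $\varphi$ by more than $L\theta_L(i)$. By~\eqref{eq:weak}, the pairs joining $i$ to $I_L\setminus\{i\}$ raise it by at most $(L-1)\theta_L(i)$. So $\varphi$ drops by more than $\theta_L(i)\ge\tau$, and $\mathcal N$ does not hold for $\sigma$. Consequently, on $\mathcal N$ each vertex of $I_L$ avoids a prescribed colour, and the conditional probability of $\mathcal N$ is at most $(1-1/t)^L$.

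The event $\mathcal A_{L+1}$ is also determined by the colours outside $I_L$. Splitting according to the first $L$, if any, for which $\mathcal A_L$ occurs, we obtain
\begin{align*}
\Pr[\mathcal N]&\le\Pr[\mathcal A_1]+\sum_{L=1}^{M-1}\Pr[\mathcal N\cap\overline{\mathcal A_L}\cap\mathcal A_{L+1}]+\Pr[\mathcal N\cap\overline{\mathcal A_M}]\\
&\le\sum_{L=1}^M(1-1/t)^{L-1}\Pr[\mathcal A_L]+(1-1/t)^M .
\end{align*}
By~\eqref{eq:AL} and the choice of $M$, this is $O(m^{-\gamma})$.
\end{proof}

For a set $C$ with $c>k$ elements, define the \emph{hard partition} $\pi$ as follows. Choose a uniformly random $s$-subset $A$ of $C$ and make its elements singleton classes. Partition $U=C\setminus A$ by a uniformly random colouring $\sigma:U\to[t]$. Since $|U|\ge t$, the partition $\pi$ has $k+1$ classes with probability at least $t!/t^t$.

Define $g(c)=c^\gamma/\log c$ if $k\equiv1\pmod3$, and $g(c)=c^\gamma$ otherwise. In both cases $g(c)=\Omega(c^{(k-2)/3})$.

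\begin{proposition}\label{prop:single}
Let $w$ be any real weights on the pairs of $C$, and let $\opt=\min\{w\cdot x:x\in P^k(C)\}$. The hard partition always satisfies $w\cdot x^\pi\ge\opt-\|w\|_\infty$, and
\[
\Pr[w\cdot x^\pi<\opt]=O(1/g(c)).
\]
\end{proposition}
\begin{proof}
Fix $A$, so that $w\cdot x^\pi=\varphi(\sigma)$. Let $\tau(A)$ be the least weight of a pair in $A$. Take a colouring of $U$ with value $\varphi^*$, put that pair into one new class, and leave the other elements of $A$ as singletons. This partition has at most $t+s-1=k$ classes. Hence
\begin{equation}\label{eq:merge}
\opt\le\varphi^*+\tau(A),
\end{equation}
which proves the first assertion. It also shows that $w\cdot x^\pi<\opt$ is possible only if $\tau(A)>0$ and $\varphi(\sigma)<\varphi^*+\tau(A)$.

For a real $\tau$, let $H_\tau$ be the graph on $C$ formed by the pairs of weight at least $\tau$. Let $D(A)\ge1$ be the degeneracy of $H_{\tau(A)}$. If $D(A)>2s$, then deleting $A$ from a subgraph of minimum degree $D(A)$ leaves a nonempty graph inside $U$ of minimum degree at least $D(A)/2$. So Lemma~\ref{lem:near} yields
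\begin{equation}\label{eq:givenA}
\Pr[w\cdot x^\pi<\opt\mid A]=O(D(A)^{-\gamma}).
\end{equation}
For $D(A)\le2s$ this bound is trivial.

Next, fix an integer $m\ge1$ and consider the sets $A$ with $D(A)\le m$, if there are any. Let $\tau_0$ be the least value of $\tau(A)$ among them. All these sets are cliques of $H_{\tau_0}$, and this graph has degeneracy at most $m$. Their number is therefore at most $c\binom m{s-1}\le cm^a$, whence
\begin{equation}\label{eq:count}
\Pr[D(A)\le m]=O((m/c)^a).
\end{equation}
Apply~\eqref{eq:givenA} and~\eqref{eq:count} to the ranges $m/2<D(A)\le m$, where $m$ runs through the powers of two with $1\le m<2c$. This gives
\[
\Pr[w\cdot x^\pi<\opt]=O\Big(c^{-a}\sum_mm^{a-\gamma}\Big),
\]
which is $O(1/g(c))$ by~\eqref{eq:residues}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $G_F$ is chordal and no two of its maximal cliques share an edge, then every edge formulation on $F$ has $\Omega\big(\sum_{C\in\K,\,|C|>k}g(|C|)\big)$ inequalities.
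\item If $(V,F)$ is any graph with a clique of size $\omega>k$, then every edge formulation on $F$ has $\Omega(g(\omega))$ inequalities, and in particular $\Omega(\omega^{(k-2)/3})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:WH}, $\proj_FP^k$ is the Cartesian product of the sets $P^k(C)$, $C\in\K$. For each $C\in\K$ with $|C|>k$, define a random point $X^C\in\{0,1\}^F$. On $C$ it is the vector of the hard partition. On every other maximal clique it is the vector of an independent, uniformly random colouring with two colours. The point $X^C$ is infeasible with probability at least $t!/t^t$.

Let $w\cdot x\ge\beta$ be a valid inequality. Let $w^C$ be the restriction of $w$ to the pairs in $C$, and let $\opt_C$ be its minimum over $P^k(C)$. Then $\beta\le\sum_C\opt_C$. Call $w^C\cdot x-\opt_C$ the \emph{slack} of $x$ on $C$. A point violating the inequality has negative total slack.

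We claim that a random two-colouring of $C$ has slack at least $\|w^C\|_\infty$ with probability at least $1/4$. Choose a pair $u,v$ with $|w_{uv}|=\|w^C\|_\infty$ and fix the colours of all other vertices of $C$. The four ways of colouring $u$ and $v$ give nonnegative slacks $z_{11},z_{12},z_{21},z_{22}$ with $z_{11}+z_{22}-z_{12}-z_{21}=2w_{uv}$. One of them is at least $|w_{uv}|$, which proves the claim.

Order the maximal cliques by nonincreasing $\|w^C\|_\infty$, and let $C$ be the $r$-th, with $|C|>k$. Suppose that $X^C$ violates the inequality. Its slacks on the other cliques are nonnegative, so its slack on $C$ is negative. By Proposition~\ref{prop:single}, that slack is at least $-\|w^C\|_\infty$. So the slack on each of the $r-1$ earlier cliques $C'$ is less than $\|w^C\|_\infty\le\|w^{C'}\|_\infty$. By independence, the claim and Proposition~\ref{prop:single},
\[
\Pr[X^C\text{ violates the inequality}]=O\big((3/4)^{r-1}/g(|C|)\big).
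\]
Thus every valid inequality satisfies
\[
\sum_{C\in\K,\,|C|>k}g(|C|)\,\Pr[X^C\text{ violates the inequality}]=O(1).
\]
Summed over all inequalities of an edge formulation, the left-hand side is at least $(t!/t^t)\sum_{|C|>k}g(|C|)$, because each infeasible point violates one of them. This proves~(a).

(b) Let $C$ be a clique of size $\omega$, and let $\rho:V\to C$ be any map that fixes $C$ pointwise. For a binary vector $y$ on the pairs of $C$, define $Ty\in\{0,1\}^F$ by $(Ty)_{ij}=y_{\rho(i)\rho(j)}$, with the convention $y_{vv}=1$. The map $T$ is affine. If $y\in P^k(C)$, then $Ty\in\proj_FP^k$, since the partition can be pulled back along $\rho$. The converse holds because $Ty$ agrees with $y$ on $C$. Substituting $x=Ty$ therefore turns an edge formulation on $F$ into one for the complete graph on $C$, with no more inequalities. Now apply~(a).
\end{proof}

\subsection{A deterministic construction of the families}

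At the price of two more powers of $c$ and some logarithms, the randomness in Proposition~\ref{prop:random} can be removed. We use pairwise independent hashing~\cite{CG} to isolate one element of each class, in the spirit of Valiant and Vazirani~\cite{VV}, and then solve a triangular system.

\begin{theorem}\label{thm:explicit}
Let $|C|=c>k$. A family with Property~\ref{prop:T} and size $O\big(c^{(k+8)/3}(\log c)^{k^2}\big)$ can be computed deterministically in time polynomial in $c$. Hence Model~\ref{model:new} can be built in deterministic polynomial time with $2|F|+\sum_{C\in\K}O(|C|^{(k+8)/3+o(1)})$ inequalities.
\end{theorem}
\begin{proof}
Let $C=[c]$, $K=16k$ and $\delta=1/(8k^2K^2)$. For each $j$ with $k\le j\le c$ we list vectors supported on $[j]$, as follows.

Let $q$ be the least power of two with $q\ge8k^2Kj$. Identify the field with $2q$ elements with $[q]\times\{\pm1\}$, and embed $[j]$ in it. Its $4q^2$ affine functions give maps $v\mapsto(\eta(v),\varepsilon(v))$ on $[j]$. For a random one of these maps, the values at distinct points are uniform and pairwise independent. Let $\Gamma$ be the set of powers of $1+\delta$ in $[1,2q]$, so that $|\Gamma|=O(\log c)$. For $y\in\Gamma$, define $u^y\in\Z^C$ by $u^y_v=\varepsilon(v)$ if $v\in[j]$ and $\eta(v)\le y$, and $u^y_v=0$ otherwise. Put $\Delta=K\sqrt{2|\Gamma|}$.

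For each map, and each $(y_1,\dots,y_k)\in\Gamma^k$ with $y_1\le32k^3K^2$, put $\Pi=y_2\cdots y_k$ and do the following.
\begin{enumerate}[label=(\Alph*)]
\item If $\Pi\le q^{(k-1)/3}$, list the indicator vector of $\eta^{-1}(\{T_1,\dots,T_k\})$ for all positive integers $T_1\le y_1,\dots,T_k\le y_k$.
\item If $\Pi>q^{(k-1)/3}$ and $u^{y_1}(C)=\pm1$, list $b=\sum_i\lambda_iu^{y_i}$ for all integers $\lambda_2,\dots,\lambda_k$ with $|\lambda_i|\le(1+\Delta)^k\sqrt{2q/y_i}$. Here $\lambda_1$ is the integer determined by $b(C)=k$.
\end{enumerate}
Finally, discard the vectors with $b(C)\ne k$. Rule~(A) lists $O(q^{(k-1)/3})$ vectors. Rule~(B) lists $O(\Delta^{k(k-1)}q^{(k-1)/2}\Pi^{-1/2})=O(\Delta^{k(k-1)}q^{(k-1)/3})$ vectors. There are at most $c$ values of $j$, $O(c^2)$ maps and $O((\log c)^k)$ tuples. This gives the stated size and running time.

Now let $\pi$ have at least $k$ classes. Choose $j$ so that $[j]$ meets exactly $k$ of them, in sets $S_1,\dots,S_k$ of sizes $n_1,\dots,n_k$. We must find a listed vector, supported on $[j]$, with $b(S_i)=1$ for all $i$. Put $\theta_i=Kq/n_i$ and $T_i=\min_{v\in S_i}\eta(v)$. We claim that some map has the following four properties, where $i$ and $r$ range over $[k]$ and may coincide.
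\begin{enumerate}[label=(\roman*)]
\item $T_i\le\theta_i$.
\item No distinct $v\in S_i$ and $v'\in S_r$ satisfy both $\eta(v)\le\min(\theta_i,\theta_r)$ and $\eta(v)\le\eta(v')\le(1+\delta)\eta(v)$.
\item No distinct $v\in S_i$ and $v'\in[j]$ satisfy $\eta(v')=\eta(v)\le\theta_i$.
\item $u^y(S_r)^2\le K|\Gamma|\,n_ry/q$ for all $y\in\Gamma$.
\end{enumerate}
Take a random map. If $\theta_i<q$, the number of $v\in S_i$ with $\eta(v)\le\theta_i$ has mean at least $K/2$ and variance at most its mean. By Chebyshev's inequality, (i) fails with probability at most $2k/K=1/8$. With $\theta=\min(\theta_i,\theta_r)$, the expected number of pairs violating~(ii) for given $i,r$ is at most
\[
n_in_r\cdot\frac\theta q\cdot\frac{\delta\theta+1}q\le\delta K^2+\frac{Kj}q\le\frac1{4k^2},
\]
so (ii) fails with probability at most $1/4$. In the same way, (iii) fails with probability at most $kKj/q\le1/8$. Since $\Exp[u^y(S_r)^2]\le n_ry/q$, Markov's inequality shows that (iv) fails with probability at most $k/K=1/16$. These bounds add up to less than $1$, which proves the claim.

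Fix such a map and renumber the sets so that $T_1\le\dots\le T_k$. Let $y_i$ be the least element of $\Gamma$ with $y_i\ge T_i$, so that $y_i\le(1+\delta)T_i\le2T_i$. The largest $S_r$ has at least $j/k$ elements, so (i) gives $y_1\le2T_r\le2Kkq/j\le32k^3K^2$. Thus the tuple $(y_1,\dots,y_k)$ is among those considered.

If $\Pi\le q^{(k-1)/3}$, then by (i) and (iii) the set $\eta^{-1}(\{T_1,\dots,T_k\})$ consists of one element of each $S_i$. Rule~(A) lists its indicator vector.

Suppose that $\Pi>q^{(k-1)/3}$. For $r\ge i$ we have $T_i\le\min(\theta_i,\theta_r)$. So by~(ii), $u^{y_i}$ has exactly one nonzero entry on $S_i$ and none on $S_r$ for $r>i$. In particular $u^{y_1}(C)=\pm1$. The system
\[
\sum_{i=1}^k\lambda_i\,u^{y_i}(S_r)=1\qquad(r\in[k])
\]
is triangular with diagonal entries $\pm1$, so it has an integer solution $\lambda$. By~(i) we have $n_r\le2Kq/y_r$, and then (iv) gives $|u^{y_i}(S_r)|\le\Delta\sqrt{y_i/y_r}$. Hence the numbers $\zeta_r=|\lambda_r|\sqrt{y_r}$ satisfy
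\[
\zeta_r\le\sqrt{2q}+\Delta\sum_{i>r}\zeta_i .
\]
Downward induction on $r$ yields $\zeta_r\le(1+\Delta)^{k-r}\sqrt{2q}$. So rule~(B) lists $\sum_i\lambda_iu^{y_i}$, which is the required vector. The last assertion of the theorem follows from Theorem~\ref{thm:upper}.
\end{proof}

\section{Comparison of the formulations}\label{sec:compare}

Table~\ref{tab:sizes} shows the bounds for the complete graph, where Model~\ref{model:WH} is the formulation of Chopra and Rao. The table reports proved orders of growth, and no computational experiments were carried out.

\begin{table}[H]
\centering
\caption{Order of the number of inequalities for the complete graph on $n$ vertices}\label{tab:sizes}
\smallskip
\begin{tabular}{lccccccc}
\toprule
$k$&3&4&5&6&7&10&12\\
\midrule
Model~\ref{model:WH}&$n^4$&$n^5$&$n^6$&$n^7$&$n^8$&$n^{11}$&$n^{13}$\\
Model~\ref{model:new} (Theorem~\ref{thm:upper})&$n^2$&$n^2$&$n^2\log n$&$n^{5/2}$&$n^3$&$n^4$&$n^{9/2}$\\
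Lower bound (Theorem~\ref{thm:lower})&$n^{1/2}$&$n/\log n$&$n$&$n^{3/2}$&$n^2/\log n$&$n^3/\log n$&$n^{7/2}$\\
\bottomrule
\end{tabular}
\end{table}

We add three observations.
\begin{enumerate}
\item The saving cannot be obtained by deleting redundant inequalities from Model~\ref{model:WH}. In the complete graph with $n>k$, take a $k$-set $A$ and the partition whose classes are $V\setminus A$ and the singletons of $A$. It violates~\eqref{eq:cli} only for $Q\supset A$. So every correct subsystem keeps at least $\binom nk/(k+1)$ clique inequalities.
\item Overlaps between cliques do not account for the saving either. Distinct maximal cliques have distinct last vertices in the order of Section~\ref{sec:review}. Hence Model~\ref{model:WH} contains at least $\sum_r\binom{|C_r|-1}k$ distinct clique inequalities.
\item The integer semidefinite model of~\cite{WH} describes the same set, up to an affine change of variables, with one matrix inequality per maximal clique. By Theorem~\ref{thm:lower}, linear inequalities in the same variables can replace a matrix inequality of order $\omega$ only if there are $\Omega(\omega^{(k-2)/3})$ of them. No polynomial of degree independent of $k$ suffices.
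\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

In the variables of Wang and Hijazi, a maximal clique with $c$ vertices can be handled by $c^{k/3+O(1)}$ linear inequalities, and this exponent is optimal up to the additive constant. The upper bound comes from signed transversals. The lower bound comes from an estimate on the number of nearly optimal colourings.

Several questions remain. Apart from logarithms and the $2|F|$ transitivity inequalities, our two bounds for a clique differ by a factor $c$, which is the cost of the union bound in Proposition~\ref{prop:random}. We do not know whether this factor is necessary, or whether a deterministic construction can match the randomized one. Our results concern the number of inequalities for fixed $k$, and the hidden constants are large. We make no claim that Model~\ref{model:new} has a stronger continuous relaxation than Model~\ref{model:WH}, or that it is solved faster. It would be useful to test the inequalities~\eqref{eq:new} as cutting planes.

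\end{document}
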